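\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[ruled]{algorithm2e}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\w}{\omega}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\defeq}{\coloneqq}

\title[The Cost of Mixability and a Lazy AA]{The Computational Cost of Mixability\\ and a Lazy Aggregating Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Mixable losses allow for time-independent regret, under sums and quasi-sums alike. The Aggregating Algorithm (AA) obtains it from a substitution function. Mixability says that this function exists, but not what it costs. We determine the cost up to logarithmic factors, over all learners that access a bounded mixable loss as a black box. With $d$ outcomes, $T$ rounds and a fixed number of experts, constant regret takes $\widetilde\Theta(\min\{T,(dT)^{1/3},d\})$ evaluations of the loss per round. More generally, we find the trade-off between regret and evaluations, and a lazy variant of the AA which attains it. For instance, one evaluation per round on average gives expected regret $\widetilde O(T^{1/3})$, and this is optimal in high dimension. Finally, our proofs determine the first-order complexity of convex functions that are smooth relative to the entropy, in every dimension.
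\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

If a loss is $\eta$-mixable, a learner can stay within $\ln(n)/\eta$ of the best of $n$ experts forever \cite{vovk90,vovk98}. Cabrera Pacheco, Derr and Williamson \cite{cdw} showed that this guarantee is not tied to adding up losses. They characterize reasonable aggregations as quasi-sums and carry the Aggregating Algorithm (AA) over to them. In either form the guarantee rests on the \emph{substitution} step, in which the learner must find one prediction that satisfies an inequality for each possible outcome. The authors of \cite{cdw} single out this step as the computational obstacle in high dimension, and report that they found no treatment of it.

Substitution is easy in special cases. A weighted average works for exp-concave losses \cite{kw}, and there is an explicit rule for the Brier loss \cite{vz}. The general constructions, by a reparametrization \cite{kwz} or by the antipolar loss \cite{wc}, leave a map to be computed. Moreover, a learner other than the AA might avoid the step altogether. Hence we ask how much computation \emph{any} learner needs in order to profit from mixability.

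We count evaluations of the loss if it is proper, and computations of a Bayes act in general. With $d$ outcomes, the answer is governed by
\begin{align}\label{eq:N}
N(d,\eps)\defeq\min\Big\{\frac1\eps,\ \Big(\frac d\eps\Big)^{1/3},\ d\Big\}.
\end{align}
First, we give a substitution function with error $\eps$ that works for every bounded mixable loss and uses $\widetilde O(N(d,\eps))$ evaluations. Second, we show that expected regret $R$ over $T$ rounds is achieved by calling it with $\eps\approx R^2/(T\ln n)$ in a random fraction $\approx\ln(n)/R$ of the rounds. Third, we prove that no learner does better by more than logarithmic factors. The lower bound allows the learner to randomize, to remember all earlier evaluations and to distribute them freely over time. We know of no earlier lower bound on the cost of substitution or of constant regret in this setting.\footnote{Hazan and Koren \cite{hk} study a different resource, an oracle that optimizes over a very large pool of experts. Our lower bound already holds for two experts.}

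The link to optimization is the fact that mixability bounds the curvature of the Bayes risk by that of the entropy \cite{erw}. Such functions are called relatively smooth \cite{bbt,lfn}. Given this link, the terms $1/\eps$ and $d$ in the upper bound come from standard methods. The middle term requires acceleration, which is impossible for relatively smooth functions in general \cite{dtab}. We show that for the entropy it sets in after about $\sqrt d$ queries, and we determine its rate.

\section{A simple introduction to the cost of substitution}\label{sec:simple}

Think of a prediction as an asset that pays $e^{-\text{loss}}$, depending on the outcome. Mixability with $\eta=1$ says that every portfolio of assets is matched or beaten by a single asset. An evaluation takes a belief $p$ about the outcome and returns the log-optimal asset for that belief. Substitution is the inverse problem. We know the portfolio we want and look for a belief that produces it.

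The obvious approach is to try a belief, see on which outcomes the answer pays too little, and give these outcomes more weight. This takes about $1/\eps$ steps. It is slow because an answer may be poor on a single outcome of tiny weight, which the next answer merely exchanges for another one. With only $d$ outcomes, however, a belief can give some weight to each outcome that may still become relevant. This observation leads to the term $(d/\eps)^{1/3}$.

The same picture suggests the hard instance. Two experts hold opposite bets, and the learner wants their average. We surround this average with decoys, each slightly better on almost all outcomes and worse on one hidden outcome. Until the learner has located the hidden outcomes, the black box offers decoys in place of the average. Nature knows the hidden outcomes and makes every decoy a bad choice.

\section{Prediction games with a black-box loss}\label{sec:setup}

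Let $\Delta$ be the set of probability vectors on $[d]=\{1,\dots,d\}$, where $d\ge2$. We write $\one$ for the all-ones vector and $\one_A$ for an indicator vector. The letters $c,C$ denote positive universal constants, which may change from line to line. A \emph{normalized game} consists of the following.
\begin{description}
\item[Outcomes and predictions] The set $\Omega=[d]$ and an arbitrary set $\Gamma$.
\item[Loss] A function $\lambda\colon\Omega\times\Gamma\to[0,1]$ which is $1$-mixable. That is, for finitely many $\xi(\theta)\in\Gamma$ and probability weights $w(\theta)$, the \emph{pseudo-prediction}
\begin{align}\label{eq:psi}
\psi(\w)\defeq-\ln\sum_\theta w(\theta)e^{-\lambda(\w,\xi(\theta))}
\end{align}
admits a $\gamma\in\Gamma$ with $\lambda(\w,\gamma)\le\psi(\w)$ for all $\w$.
\item[Bayes acts] For each $p\in\Delta$, a minimizer $\gamma(p)$ of $\sum_\w p_\w\lambda(\w,\cdot)$. We write $\lambda(p)\in[0,1]^d$ for its vector of losses.
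\end{description}
An \emph{evaluation} at $p$ returns $\gamma(p)$ and $\lambda(p)$. The loss is \emph{proper} if $\Gamma=\Delta$ and $\gamma(p)=p$.

In round $t\in[T]$, each expert $\theta\in[n]$ announces a prediction $\xi_t(\theta)$ together with its vector of losses. The learner makes evaluations of its choice and predicts $\gamma_t$. Then the outcome $\w_t$ is shown. The learner knows $d,n,T$, but not the loss. It may randomize, and its memory and other computations are free.

\begin{definition}[Regret and Cost]
A learner has \emph{regret $R$} and \emph{cost $B$} on a class of games if, for each game in the class and each fixed sequence of expert predictions and outcomes,
\[
\E\sum_{t=1}^T\lambda(\w_t,\gamma_t)\le\min_{\theta}\sum_{t=1}^T\lambda(\w_t,\xi_t(\theta))+R,
\]
and the expected total number of evaluations is at most $B$.
\end{definition}

Following a random expert under exponential weights gives regret $\sqrt{T\ln n}$ at no cost \cite{cbl}. Our main result prices the range between this and the guarantee of the AA.

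\begin{theorem}[The Cost of Mixability]\label{thm:main}
Let $d,n,T\ge2$.
\begin{enumerate}[(a)]
\item There is a deterministic learner with regret $\ln n+1$ on all normalized games that makes at most $C\,N(d,1/T)\ln^2(dT)$ evaluations per round.
\end{enumerate}
Now let $16\ln n\le R\le\sqrt{T\ln n}$, and put
\[
\eps\defeq\frac{R^2}{T\ln n},\qquad B^*\defeq\frac{T\ln n}{R}\,N(d,\eps).
\]
\begin{enumerate}[(a),start=2]
\item There is a learner with regret $R$ and cost $CB^*\ln^2(dT)$ on all normalized games.
\item Suppose $N(d,\eps)\ge C\ln T$. If a learner has regret $R$ and cost $B$ on all normalized games with a proper loss, then $B\ge cB^*$. Moreover, it cannot always stay below $cN(d,\eps)$ evaluations per round.
\end{enumerate}
\end{theorem}

The condition in (c) can fail only if $d=O(\ln T)$, or if $R$ is within a factor $O(\ln T)$ of $\sqrt{T\ln n}$. We prove (a) and (b) in Section~\ref{sec:lazy} and (c) in Section~\ref{sec:lower}.

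\begin{remark}[Quasi-Sums]
Let $\mathbf Q^u(x_1,\dots,x_T)=u^{-1}(\sum_tu(x_t))$ be a quasi-sum, and let $\ell$ be a loss such that $u\circ\ell$ is bounded, mixable and has Bayes acts. For small enough $\eta>0$, the loss $\lambda=\eta\,u\circ\ell$ defines a normalized game. By the change of variables in \cite{cdw}, regret $R$ in this game means
\[
\E\,u\big(\mathbf Q^u_T(\mathrm{learner})\big)\le u\big(\mathbf Q^u_T(\theta)\big)+R/\eta\qquad\text{for all }\theta.
\]
Conversely, every normalized game arises in this way from $\ell=u^{-1}\circ\lambda$. Hence Theorem~\ref{thm:main} applies to every quasi-sum.
\end{remark}

\subsection{Mixability as smoothness}
Let $\KL$ denote the relative entropy. We use the standard bounds
\[
\|\sqrt p-\sqrt q\|_2^2\le\KL(p\|q)\le\sum_i(p_i-q_i)^2/q_i.
\]

\begin{definition}[Entropy-Smooth Function]
A convex $f\colon\Delta\to\mathbb R$ is \emph{entropy-smooth} if each $q\in\Delta$ of full support has a vector $\nabla f(q)\in[-1,1]^d$ such that, for all $p\in\Delta$,
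\[
0\le D_f(p,q)\defeq f(p)-f(q)-\ip{\nabla f(q)}{p-q}\le\KL(p\|q).
\]
A \emph{query} at $q$ returns $f(q)$ and $\nabla f(q)$.
\end{definition}

Such a function is differentiable in the relative interior of $\Delta$. The next lemma is known in substance \cite{cv,erw}. We include a proof that needs no regularity of the loss.

\begin{lemma}[Mixability is Smoothness]\label{lem:smooth}
Let $\psi$ be a pseudo-prediction in a normalized game. Then $f(p)\defeq\ip{p}{\psi-\lambda(p)}$ is nonnegative and entropy-smooth, with $\nabla f(q)=\psi-\lambda(q)$. Furthermore,
\begin{align}\label{eq:coercive}
\frac13\sum_\w p_\w\big(\lambda(p)_\w-\lambda(q)_\w\big)^2\le D_f(p,q).
\end{align}
\end{lemma}
\begin{proof}
We have $f(p)=\max_\gamma\ip{p}{\psi-\lambda(\cdot,\gamma)}$. So $f$ is convex, and it is nonnegative by mixability. Also $D_f(p,q)=\ip{p}{\lambda(q)-\lambda(p)}\ge0$.

Put $v=\lambda(p)-\lambda(q)$. Mix $\gamma(p)$ and $\gamma(q)$ with weights $1-\tau$ and $\tau$. The resulting prediction cannot beat $\gamma(p)$ under $p$, so $\sum_\w p_\w\ln(1-\tau+\tau e^{v_\w})\le0$. Dividing by $\tau$ and letting $\tau\downarrow0$ gives $\sum_\w p_\w e^{v_\w}\le1$. Since $e^x\ge1+x+x^2/3$ for $x\ge-1$, this proves \eqref{eq:coercive}.

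By symmetry, $\sum_\w q_\w e^{-v_\w}\le1$. Jensen's inequality now yields
\[
D_f(p,q)=\ip{p}{-v}\le\KL(p\|q)+\ln\sum_\w q_\w e^{-v_\w}\le\KL(p\|q).\qedhere
\]
\end{proof}

\section{A substitution function for all normalized games}\label{sec:subst}

Let $f$ be entropy-smooth, $\mu\in(0,1]$ and $0<\zeta\le1/(2d)$. We first minimize
\[
F(p)\defeq f(p)+\mu\sum_ip_i\ln p_i\qquad\text{over}\qquad P\defeq\{p\in\Delta:p_i\ge\zeta\text{ for all }i\}
\]
to high accuracy. Then we turn the approximate minimizer into a prediction.

\subsection{Acceleration relative to the entropy}
Queries at finitely many $y\in P$ determine a \emph{model}
\[
M(p)=\max_y\big[f(y)+\ip{\nabla f(y)}{p-y}\big]+\mu\sum_ip_i\ln p_i\le F(p).
\]
Smoothness relative to the entropy says little about coordinates in which the current point is small. The following invariant limits how far these coordinates can still move.

\begin{definition}[Balanced State]
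A \emph{state} consists of a model $M$ and a point $x\in P$ with known value $F(x)$. Its \emph{gap} is $F(x)-\min_PM$. It is \emph{balanced} if
\[
\sum_ip_i/x_i\le18d\qquad\text{for all $p\in P$ with }M(p)\le F(x).
\]
\end{definition}

\begin{lemma}[Halving the Gap]\label{lem:stage}
From a balanced state with gap $G>0$, one can deterministically reach a balanced state with gap at most $G/2$ using $C(d/\mu)^{1/3}\ln^{2/3}(2d/\mu)$ queries.
\end{lemma}
\begin{proof}
Let $(M_0,x)$ be the state. Put $U=F(x)$ and $L=\min_PM_0$, so that $G=U-L$. The set $K=\{p\in P:M_0(p)\le U\}$ is compact and convex, and it contains $x$. We will make $J\ge8$ queries, which give models $M_0\le M_1\le\dots\le M_J\le F$. Since $\min_PM_k\le U$, the minimizer of each $M_k$ lies in $K$.

\emph{Step 1: $K$ is small in $\ell_1$.} Let $p^\circ$ minimize $M_0$ over $P$. As $M_0$ is a convex function plus $\mu$ times the negative entropy, $M_0(p)-L\ge\mu\KL(p\|p^\circ)$ on $P$. Applying this to $p$ and to $x$ gives $\|\sqrt p-\sqrt x\|_2\le2\sqrt{G/\mu}$ for $p\in K$. Define the affine map $\phi(p)_i=(p_i-x_i)/\sqrt{x_i}$. By Cauchy--Schwarz and balance, for $p\in K$,
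\[
\|\phi(p)\|_1\le\|\sqrt p-\sqrt x\|_2\Big(\sum_i\frac{2(p_i+x_i)}{x_i}\Big)^{1/2}\le r\defeq13\sqrt{dG/\mu}.
\]

\emph{Step 2: Centers.} Let $g$ be a standard Gaussian vector in $\mathbb R^d$, and let $\beta=(\E\|g\|_\infty^2)^{1/2}\le C\sqrt{\ln(2d)}$. Put $b=G/(16d)$ and $\nu=G/(16r\beta)$. Define
\[
h_k(g)\defeq\min_{p\in K}\Big\{M_k(p)-b\sum_i\ln p_i+\nu\ip{g}{\phi(p)}\Big\}.
\]
Let $z_k(g)$ be the unique minimizer, and $z_k\defeq\E z_k(g)\in K$. Neither the models nor the points $z_k$ are random. For $p\in K$, the derivative of the objective at $z_k(g)$ in the direction of $p$ is nonnegative. With the convexity of $M_k$, this gives
\[
M_k(z_k(g))+b\sum_i\frac{p_i}{z_k(g)_i}\le M_k(p)+bd+\nu\ip{g}{\phi(p)}+\nu r\|g\|_\infty.
\]
Taking expectations and using Jensen's inequality,
\[
M_k(z_k)+b\sum_ip_i/z_{k,i}\le M_k(p)+G/8.
\]
We draw two conclusions. The second one uses $M_k(z_k)\ge L$.
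\begin{gather}
M_k(z_k)\le\min_PM_k+G/8,\label{eq:low}\\
\sum_ip_i/z_{k,i}\le18d\quad\text{for all $p\in P$ with }M_k(p)\le U.\label{eq:bal}
\end{gather}

\emph{Step 3: The centers move little.} Using $p=x$ in $h_J$, and then Step 1, balance and the concavity of the logarithm, we get
\begin{align*}
h_J(g)-h_0(g)&\le G+b\sum_i\ln\frac{z_0(g)_i}{x_i}+\nu r\|g\|_\infty\\
&\le G+bd\ln18+\nu r\|g\|_\infty.
\end{align*}
Thus the functions $h_k-h_{k-1}$ are nonnegative, and their sum has $L_2$-norm at most $2G$. Each $h_k$ is Lipschitz, with gradient $\nu\phi(z_k(g))$ by Danskin's theorem. Gaussian integration by parts gives $\nu\phi(z_k)=\E[g\,h_k(g)]$.

Choose $0\le\tau\le C\sqrt{\ln J}$ with $\E[g_1^2;\,g_1>\tau]\le J^{-2}$. For a unit vector $v$, split according to whether $\ip vg\le\tau$, and apply Cauchy--Schwarz to the remaining part. This shows
\[
\nu\ip{v}{\phi(z_k)-\phi(z_{k-1})}\le\tau\,\E[h_k-h_{k-1}]+2G/J.
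\]
Consequently, whichever points are queried,
\begin{align}\label{eq:move}
\sum_{k=1}^J\|\phi(z_k)-\phi(z_{k-1})\|_2\le V\defeq32(\tau+1)r\beta.
\end{align}
We have $V^2\le CG(d/\mu)\ln(2d)\ln J$. Hence we can fix $J\le C(d/\mu)^{1/3}\ln^{2/3}(2d/\mu)$ such that $4096V^2/J^3\le G/8$.

\emph{Step 4: The queries.} Let $\kappa=4/J$ and $x_0=x$. In step $k$, query
\[
y_k=(1-\kappa)x_{k-1}+\kappa z_{k-1},
\]
which determines $M_k$ and $z_k$. Call the step \emph{short} if $\|\phi(z_k)-\phi(z_{k-1})\|_2\le2V/J$. In a short step set $x_k=(1-\kappa)x_{k-1}+\kappa z_k$, and otherwise set $x_k=x_{k-1}$. By \eqref{eq:move}, at least $J/2$ steps are short.

Coordinatewise, $y_k\ge(1-\kappa)^Jx\ge x/256$. Hence, in a short step,
\[
\KL(x_k\|y_k)\le256\kappa^2(2V/J)^2\le\kappa G/8.
\]
Let $\ell$ be the model formed from $y_k$ alone. It is convex, and $\ell\le M_k\le F$. Put $L'=\min_PM_J\ge L$. Smoothness and \eqref{eq:low} show that, in a short step,
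\begin{align*}
F(x_k)\le\ell(x_k)+\KL(x_k\|y_k)&\le(1-\kappa)F(x_{k-1})+\kappa M_k(z_k)+\kappa G/8\\
&\le(1-\kappa)F(x_{k-1})+\kappa(L'+G/4).
\end{align*}
Therefore $F(x_J)-L'\le G/4+(1-\kappa)^{J/2}G\le G/4+e^{-2}G\le G/2$.

\emph{Step 5: The new state.} One more query reveals $F(x_J)$. If $F(x_J)>U$, then $(M_J,x)$ is balanced and has gap at most $G/2$. Otherwise take $(M_J,x_J)$. Any $p\in P$ with $M_J(p)\le F(x_J)$ has $M_k(p)\le U$ for all $k$. The convex function $z\mapsto\sum_ip_i/z_i$ is then at most $18d$ at $x$, and at every $z_k$ by \eqref{eq:bal}. Since $x_J$ is a convex combination of these points, the new state is balanced.
\end{proof}

\begin{remark}
Step 4 follows the accelerated bundle methods of Lan \cite{lan}. Step 3 adapts the Steiner point argument of Bubeck et al.\ \cite{bklls}. Whether an $\ell_1$ constraint improves Euclidean rates was asked by Guzm\'an \cite{guzman} and has recently been studied by Bullins et al.\ \cite{bgmm}. We claim no novelty for that Euclidean mechanism. Our addition is the balanced state and the barrier that maintains it, which make the mechanism work although $f$ has no useful Euclidean smoothness constant.
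\end{remark}

\begin{lemma}[Regularized Minimization]\label{lem:opt}
For $\delta\in(0,1]$, a deterministic algorithm finds $x\in P$ with $F(x)\le\min_PF+\delta$ using at most
\[
C\min\big\{1/\mu,\ (d/\mu)^{1/3}\ln^{2/3}(2d/\mu),\ d\big\}\ln(2d/\delta)
\]
queries.
\end{lemma}
\begin{proof}
We give one algorithm for each term. Let $p^*$ minimize $F$ over $P$, and let $x_0$ be the uniform distribution.

For the first term we use the Bregman gradient method \cite{bbt,lfn}. Let $x_{k+1}$ minimize
\[
\Phi_k(p)=f(x_k)+\ip{\nabla f(x_k)}{p-x_k}+\mu\sum_ip_i\ln p_i+\KL(p\|x_k)
\]
over $P$. We have $F\le\Phi_k\le F+\KL(\cdot\|x_k)$. Optimality of $x_{k+1}$ gives $\Phi_k(p^*)\ge\Phi_k(x_{k+1})+(1+\mu)\KL(p^*\|x_{k+1})$. Hence
\[
0\le F(x_{k+1})-F(p^*)\le\KL(p^*\|x_k)-(1+\mu)\KL(p^*\|x_{k+1}),
\]
and so $F(x_{k+1})-F(p^*)\le(1+\mu)^{-k}\ln d$.

For the second term, a query at $x_0$ gives a balanced state with gap at most $2$. Apply Lemma~\ref{lem:stage} until the gap is at most $\delta$.

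For the third term we use the center of gravity method \cite[Theorem 2.1]{bubeck}. On a convex body of dimension at most $d$, its error after $k$ queries is at most $(1-1/e)^{k/d}$ times the oscillation of the convex objective. The oscillation of $F$ is at most $2+\ln d$.
\end{proof}

\subsection{From minimizers to predictions}

\begin{theorem}[Approximate Substitution]\label{thm:subst}
Let $\eps\in(0,1]$. There is a deterministic algorithm $\Sigma_\eps$ which, given a pseudo-prediction $\psi$ in any normalized game, makes at most $C\,N(d,\eps)\ln^2(2d/\eps)$ evaluations and returns a prediction with
\[
\lambda(\w,\Sigma_\eps(\psi))\le\psi(\w)+\eps\qquad\text{for all }\w\in\Omega.
\]
\end{theorem}
\begin{proof}
Take $f$ from Lemma~\ref{lem:smooth}. One evaluation answers one query. Apply Lemma~\ref{lem:opt} with
\[
\mu=\frac{\eps}{4\ln(2d)},\qquad\zeta=\frac{\eps}{8d},\qquad\delta=\frac{\zeta\eps^2}{12},
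\]
and return $\gamma(x)$. The number of evaluations is as stated.

Let $p^*$ minimize $F$ over $P$, and let $v=\lambda(p^*)-\psi\in[-1,1]^d$. Fix $\w$ and put $q=\zeta\one+(1-d\zeta)\one_{\{\w\}}\in P$. The condition $\ip{\nabla F(p^*)}{q-p^*}\ge0$ reads
\[
\ip vq\le-f(p^*)+\mu\ip{\ln p^*}{q}-\mu\ip{\ln p^*}{p^*}.
\]
Since $f\ge0$, the right side is at most $\mu\ln d$. Thus $v_\w\le\ip vq+2d\zeta\le\eps/2$.

Optimality of $p^*$ also gives $D_f(x,p^*)\le F(x)-F(p^*)\le\delta$. By \eqref{eq:coercive} and $x_\w\ge\zeta$, we get $|\lambda(x)_\w-\lambda(p^*)_\w|\le\sqrt{3\delta/\zeta}=\eps/2$.
\end{proof}

\section{The Lazy Aggregating Algorithm}\label{sec:lazy}

Algorithm~\ref{alg:lazy} uses two learning rates. It updates the weights at a small rate, but forms pseudo-predictions at rate $1$. Each substitution therefore gains more than its own round requires, and the surplus pays for the rounds in which substitution is skipped.

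\begin{algorithm}
\caption{Lazy Aggregating Algorithm}\label{alg:lazy}
\KwData{Normalized game, frequency $\alpha\in(0,1]$, accuracy $\eps\in(0,1]$.}
\KwResult{Predictions $(\gamma_t)$.}
\For{$t=1,\dots,T$}{
(1) Set $w_t(\theta)\propto\exp\big(-\frac\alpha8\sum_{t'<t}\lambda(\w_{t'},\xi_{t'}(\theta))\big)$\;
(2) With probability $\alpha$, form $\psi_t$ from $w_t$ and $\xi_t$ by \eqref{eq:psi} and predict $\Sigma_\eps(\psi_t)$\;
(3) Otherwise, draw $\theta\sim w_t$ and predict $\xi_t(\theta)$\;
}
\end{algorithm}

\begin{lemma}[Regret of the Lazy AA]\label{lem:lazy}
Algorithm~\ref{alg:lazy} has regret $8\ln(n)/\alpha+\alpha\eps T$.
\end{lemma}
\begin{proof}
Put $\eta=\alpha/8$ and fix $t$. Let $X_t=\lambda(\w_t,\xi_t(\theta))$ with $\theta\sim w_t$, and let $v$ be its variance. Define $k(s)=\ln\E e^{-s(X_t-\E X_t)}$. For $s\in[0,1]$, the number $k''(s)$ is the variance of $X_t$ under a distribution whose density with respect to $w_t$ lies in $[1/e,e]$. Hence $v/e\le k''(s)\le ev$. As $k(0)=k'(0)=0$ and $e^2<8$,
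\[
\frac{k(\eta)}\eta\le\frac{e\eta v}2\le\frac{\alpha v}{2e}\le\alpha k(1).
\]
Now $\psi_t(\w_t)=\E X_t-k(1)$, and so
\[
\E\lambda(\w_t,\gamma_t)\le\E X_t-\alpha k(1)+\alpha\eps\le-\frac1\eta\ln\E e^{-\eta X_t}+\alpha\eps.
\]
The logarithms telescope:
\begin{align}\label{eq:tele}
-\frac1\eta\sum_t\ln\E e^{-\eta X_t}=-\frac1\eta\ln\Big(\frac1n\sum_\theta e^{-\eta\sum_t\lambda(\w_t,\xi_t(\theta))}\Big).
\end{align}
The right side exceeds the loss of the best expert by at most $\ln(n)/\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a) and (b)]
For (a), use exponential weights with rate $\eta=1$ and predict $\Sigma_{1/T}(\psi_t)$ in every round. The claim follows from \eqref{eq:tele} and Theorem~\ref{thm:subst}.

For (b), run Algorithm~\ref{alg:lazy} with $\alpha=16\ln(n)/R$ and accuracy $\eps/32$. Both terms in Lemma~\ref{lem:lazy} then equal $R/2$. The expected number of substitutions is $\alpha T$. Since $\eps\ge1/T$, each takes at most $CN(d,\eps)\ln^2(dT)$ evaluations.
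\end{proof}

\section{Optimality of the Lazy Aggregating Algorithm}\label{sec:lower}

One hard substitution problem is not enough for a lower bound, since the learner could solve it once and reuse the answer. We therefore place many independent copies of the instance from Section~\ref{sec:simple} inside a single loss on $d$ outcomes. Each copy has an address, and the experts move to a random address in each round. The graded bonuses below are in the spirit of the classical constructions of Nemirovski and Yudin \cite{ny}.

\subsection{A random mixable loss}
The outcomes are two \emph{signs} $+$ and $-$, the \emph{address outcomes} $[k]\times\{0,1\}$, and a \emph{core} of $D=d-2k-2$ further outcomes. Let $\mathcal A\subseteq\{0,1\}^k$ have pairwise Hamming distances at least $k/4$ and size at least $e^{k/8}$. Such a set exists by the Gilbert--Varshamov bound. Let $m$ be a positive multiple of $8$ with $m\le D/32$, and put
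\[
\sigma\defeq\min\Big\{\frac18,\frac{D}{24m^2}\Big\},\qquad b_j\defeq\frac{j}{4m^2}\quad(j\in[m]).
\]

For $a\in\mathcal A$, let $c_a\in\mathbb R^d$ equal $3/4$ on the outcomes $(l,1-a_l)$, $l\in[k]$, and $1$ elsewhere. The \emph{generators} with address $a$ are the two \emph{bets}
\[
e_a^\pm\defeq c_a\pm\tfrac14(\one_{\{+\}}-\one_{\{-\}})
\]
and a random set of \emph{decoys}
\[
v_{a,i,j}\defeq c_a+\sigma(b_j\one_{\mathrm{core}}-\one_{\{i\}}),\qquad(i,j)\in\mathrm{core}\times[m].
\]
Each decoy is \emph{present} with probability $1/D$, independently of all others. Let $S\subseteq[3/4,5/4]^d$ be the convex hull of all bets and all present decoys.

For $p\in\Delta$, let $s(p)$ maximize $\sum_\w p_\w\ln s_\w$ over $S$. We break ties by maximizing $\sum_\w\ln s_\w$, which makes $s(p)$ unique. In particular,
\begin{align}\label{eq:iia}
\text{$s(p)$ is unchanged if $S$ is replaced by a subset containing $s(p)$.}
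\end{align}

\begin{lemma}
The loss $\lambda(\w,p)\defeq\frac12-\ln s(p)_\w$ is proper and defines a normalized game.
\end{lemma}
\begin{proof}
Properness and $0\le\lambda\le1$ are immediate. A convex combination of vectors $s(\xi(\theta))$ lies in $S$, and hence below a coordinatewise maximal point $s\in S$. Every maximal point of a polytope maximizes a linear functional with strictly positive coefficients $y_\w$ \cite{isermann}. Take $p_\w\propto y_\w s_\w$. The strictly concave function $s'\mapsto\sum_\w p_\w\ln s'_\w$ has gradient proportional to $y$ at $s$. Thus $s(p)=s$, which proves mixability.
\end{proof}

\subsection{One round}
We say that $p$ \emph{hedges at $a$} if some representation of $s(p)$ as a convex combination of generators gives positive weight to both $e_a^+$ and $e_a^-$.

Let $\bar p$ be $p$ conditioned on the core. If the core has no mass, let $\bar p$ be uniform on it. Give each \emph{cell} $(i,j)\in\mathrm{core}\times[m]$ the scores
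\[
\mathrm{lo}(i,j)=b_j-(1+3\sigma)\bar p_i,\qquad\mathrm{hi}(i,j)=b_j-(1-3\sigma)\bar p_i.
\]
Let $z_a(p)$ be the largest value of $\mathrm{lo}$ among the present decoys with address $a$, or $-\infty$ if there is none.

\begin{lemma}[Hedging is Hard]\label{lem:hard}
If $p$ hedges at $a$, then $z_a(p)\le0$. Moreover, fix the decoys of all addresses other than $a$, and let a randomized algorithm adaptively request $s(p)$ at no more than $m/8$ points. The probability that one of these points has $z_a(p)\le1/(16m)$ is at most $e^{-m/32}$.
\end{lemma}
\begin{proof}
Write $s=s(p)$ and $z=z_a(p)$. Let $y$ be the probability vector on the core with $y_i\propto\bar p_i/s_i$. The core entries of $s$ lie in $[1-\sigma,1+\sigma]$, so $|y_i-\bar p_i|\le3\sigma\bar p_i$. That is,
\[
\mathrm{lo}(i,j)\le b_j-y_i\le\mathrm{hi}(i,j).
\]

Shifting weight among $c_a=(e_a^++e_a^-)/2$ and the present decoys with address $a$ changes only core entries. Hence it cannot increase $\sum_i\bar p_i\ln s_i$. If the core has no mass, this follows from the tie-breaking rule. The derivative of this sum in the direction $v_{a,i,j}-c_a$ is $b_j-y_i$, up to a positive factor that does not depend on $(i,j)$.

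If $p$ hedges at $a$, weight can be shifted away from $c_a$. So $b_j-y_i\le0$ for all present cells, and $z\le0$. Likewise, a decoy with address $a$ that has positive weight in a representation of $s$ maximizes $b_j-y_i$ among the present cells. It therefore satisfies $\mathrm{hi}(i,j)\ge z$.

We can now answer a request by inspecting cells in two phases.
\begin{enumerate}[(1)]
\item Go through the cells in order of decreasing $\mathrm{lo}$, and stop at the first present one. This determines $z$.
\item Inspect all cells with $\mathrm{lo}\le z\le\mathrm{hi}$.
\end{enumerate}
Afterwards all cells with $\mathrm{hi}\ge z$ are known. By the previous paragraph and \eqref{eq:iia}, the known generators determine $s(p)$. The $b_j$ have spacing $1/(4m^2)$, so Phase (2) inspects at most
\[
\sum_i(24\sigma m^2\bar p_i+1)\le2D
\]
cells.

Suppose that some request has $z\le1/(16m)$. Then every cell with $\mathrm{lo}>1/(16m)$ has been inspected. The number of other cells is at most
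\[
\sum_i(m/4+8m^2\bar p_i)=Dm/4+8m^2\le Dm/2.
\]
So at least $Dm/2$ distinct cells have been inspected. All second phases together account for at most $Dm/4$ of them. Hence at least $Dm/4$ cells were inspected for the first time during a first phase. At most $m/8$ of those were present, one per request.

Given the past, a cell inspected for the first time is present with probability $1/D$. By the Chernoff bound, the event in question has probability at most
\[
\Pr\big(\mathrm{Bin}(Dm/4,1/D)\le m/8\big)\le e^{-m/32}.\qedhere
\]
\end{proof}

Next we describe nature. Let $I_a$ be the set of core outcomes $i$ for which some $v_{a,i,j}$ is present. Call $a$ \emph{regular} if $|I_a|\le2m$. The expected number of decoys with address $a$ is $m$, so $a$ is irregular with probability at most $e^{-m/3}$.

Let $p_a^*$ spread mass $1/2$ uniformly over the outcomes $(l,a_l)$, $l\in[k]$, and mass $1/2$ uniformly over $I_a$ (over the core if $I_a$ is empty). Fix
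\begin{align}\label{eq:pi}
0<\pi\le\frac{\sigma}{16m}=\min\Big\{\frac1{128m},\frac D{384m^3}\Big\}.
\end{align}
At address $a$, nature draws a uniform sign with probability $\pi$, and otherwise draws from $p_a^*$. The two bets $e_a^\pm$ then have the same expected loss. The \emph{advantage} of a prediction $p$ is this expected loss minus that of $p$. It never exceeds $1$.

\begin{lemma}[Only Hedging Helps]\label{lem:adv}
Let $a$ be regular. Every $p$ has advantage at most $\pi$. If $p$ does not hedge at $a$, its advantage is at most $0$.
\end{lemma}
\begin{proof}
Put $\rho=\sigma/(8m)$. Both $e_a^\pm$ equal $1$ on the support of $p_a^*$. Every other generator $v$ has $\ip{p_a^*}{v}\le1-\rho$. Indeed, for a decoy with address $a$ this value is at most $1+\frac\sigma2(\frac1{4m}-\frac1{2m})$. For a generator with another address it is at most $1-\frac1{32}+\rho$, by the distance of the code.

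Since $\ln x\le x-1$, no prediction gains on the draws from $p_a^*$. This proves the first claim.

If $p$ does not hedge at $a$, then $s(p)=(1-\tau)e+\tau v$ for some $\tau\in[0,1]$. Here $e$ is one of $e_a^\pm$, and $v\in S$ satisfies $\ip{p_a^*}v\le1-\rho$. Thus $\ip{p_a^*}{\ln s(p)}\le-\rho\tau$. On either sign, $\ln s(p)_\w-\ln e_\w\le\frac43\cdot\frac\tau2\le\tau$. The advantage is at most $\pi\tau-(1-\pi)\rho\tau$, which is nonpositive as $\pi\le\rho/2$.
\end{proof}

\subsection{Many rounds}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
We use a standard estimate from the lower bounds for expert advice (cf.\ \cite{cbl}). There is a universal $c_1>0$ such that the maximum of $n\ge2$ independent sums of $T'\ge\ln n$ uniform signs has expectation at least $c_1\sqrt{T'\ln n}$.

\emph{Parameters.} We may assume $B\le dT$, because $B^*\le dT$. Set $k=\lceil8\ln(12d^2T^2)\rceil$, so that $|\mathcal A|\ge12d^2T^2$. Set $\pi=16\eps/c_0^2$, where $c_0\in(0,1]$ is the universal constant in \eqref{eq:best} below. Let $m$ be the largest multiple of $8$ that satisfies $m\le D/32$ and \eqref{eq:pi}. If $C$ in the hypothesis $N(d,\eps)\ge C\ln T$ is large enough, then
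\[
D\ge d/2,\qquad m\ge cN(d,\eps),\qquad m\ge32\ln(3T).
\]

\emph{The environment.} Draw the loss once. In round $t$, draw $a_t$ uniformly from $\mathcal A$ and let nature act at $a_t$. Each expert independently predicts $q_{a_t}^+$ or $q_{a_t}^-$ with equal probability. Here $q_a^\pm$ puts mass $1/2$ on the sign $\pm$ and spreads the rest uniformly over the outcomes $(l,a_l)$. The bet $e_a^\pm$ is the only generator with the largest possible entry on each of these outcomes, so $s(q_a^\pm)=e_a^\pm$. In particular, the experts' predictions and loss vectors reveal nothing about the decoys. The environment does not depend on the learner, so the bounds $R$ and $B$ also hold on average over it.

\emph{The best expert.} The experts' losses differ only in the $T'\sim\mathrm{Bin}(T,\pi)$ rounds in which a sign occurs. In those rounds they equal a common value plus independent uniform signs times $\frac12\ln\frac53$. We have $\pi T\ge16\ln n$, and $T'\ge\pi T/2$ with probability at least $1/2$. Writing $L_T(\theta)$ for the total loss of expert $\theta$,
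\begin{align}\label{eq:best}
\E L_T(1)-\E\min_\theta L_T(\theta)\ge c_0\sqrt{\pi T\ln n}=4R.
\end{align}

\emph{Earlier rounds do not help.} Treat each prediction of the learner as one more request, whose answer is shown to it. For each request, fix a representation of $s(p)$ by at most $d+1$ generators. Before round $t$, call an address \emph{used} if it occurs in one of these representations or among $a_1,\dots,a_{t-1}$. Since $a_t$ is independent of the loss and the past,
\[
\Pr(a_t\text{ is used})\le\frac{(d+1)(B+T)+T}{|\mathcal A|}\le\frac1{3T}.
\]

Fix $a$. Let $H_a$ be the history of the first $t-1$ rounds when the decoys with address $a$ are deleted and all other random choices are kept. It is independent of these decoys. If $a$ is unused, the actual history equals $H_a$. This follows by induction: the answers agree by \eqref{eq:iia}, and the outcomes agree because no earlier round took place at $a$.

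Now start the learner from $H_a$, run round $t$ at address $a$ with the actual loss, and stop it after $m/8$ requests. Lemma~\ref{lem:hard} applies to this algorithm. Call a round \emph{long} if the learner makes at least $m/8$ evaluations in it. Averaging over $a$, we obtain
\[
\Pr(\gamma_t\text{ hedges at }a_t)\le\Pr(\text{round $t$ is long})+\frac1{3T}+e^{-m/32}.
\]

\emph{Conclusion.} Let $W$ be the expected number of long rounds. By Lemma~\ref{lem:adv}, the expected total advantage of the learner is at most
\[
\pi W+T\Big(\frac1{3T}+e^{-m/32}+e^{-m/3}\Big)\le\pi W+1.
\]
With \eqref{eq:best}, this gives $R\ge4R-\pi W-1$. Hence
\[
W\ge\frac R\pi=\frac{c_0^2}{16}\cdot\frac{T\ln n}R,\qquad\text{and}\qquad B\ge\frac{mW}8\ge cB^*.
\]
Finally, a learner that always stays below $m/8$ evaluations per round has cost at most $dT$ and $W=0$, which we have just excluded.
\end{proof}

\section{How the dimension changes the cost}

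Table~\ref{tab} spells out Theorem~\ref{thm:main} for a fixed number of experts. Its last row contains two natural operating points. At cost $B=T$ the Lazy AA has regret $\widetilde O(T^{1/3})$, which is optimal for $d\ge T$. So a single evaluation per round, on average, already improves on $\sqrt T$ for every bounded mixable loss. In contrast, constant regret takes about $T^2$ evaluations in total when $d\ge T^2$.

\begin{table}[ht]
\centering
\caption{Optimal total cost of regret $R$, without logarithmic factors.}\label{tab}
\begin{tabular}{ccc}
\toprule
Number of outcomes & Cost & Substitution by\\
\midrule
$d\le\sqrt T/R$ & $dT/R$ & cutting planes\\
$\sqrt T/R\le d\le T^2/R^4$ & $d^{1/3}T^{4/3}/R^{5/3}$ & Lemma~\ref{lem:stage}\\
$d\ge T^2/R^4$ & $T^2/R^3$ & Bregman gradient steps\\
\bottomrule
\end{tabular}
\end{table}

The same three regimes appear in optimization, with no reference to prediction.

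\begin{corollary}[Complexity of Entropy-Smooth Minimization]\label{cor:opt}
Let $\eps\in(0,1]$. A deterministic algorithm minimizes every entropy-smooth function over $\Delta$ to within $\eps$ using $CN(d,\eps)\ln^2(2d/\eps)$ queries. If $N(d,\eps)\ge C$, every randomized algorithm that does so with probability at least $1/2$ needs $cN(d,\eps)$ queries.
\end{corollary}
\begin{proof}
For the upper bound, apply Lemma~\ref{lem:opt} with the parameters from the proof of Theorem~\ref{thm:subst}. The error in $f$ is at most $\delta+\mu\ln d+2d\zeta\le\eps$.

For the lower bound, use a single address and keep only the core, so that $D=d$. Let $S$ be the convex hull of $\one$ and the present decoys, and put $f(p)=\max_{s\in S}\ip p{\ln s}$. By Lemma~\ref{lem:smooth} with $\Gamma=S$ and $\psi\equiv\frac12$, this function is nonnegative and entropy-smooth, with $\nabla f(p)=\ln s(p)$. If the address is regular, the core part of $p_a^*$ shows that $\min f=0$.

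Suppose $z_a(p)>1/(16m)$, attained at the cell $(i,j)$. Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, this decoy gives
\[
f(p)\ge\sigma(b_j-p_i)-\sigma^2(b_j^2+p_i)\ge\sigma\big(\mathrm{lo}(i,j)-\sigma b_j^2\big)>\frac\sigma{32m}.
\]
Let $m\le d/32$ be the largest multiple of $8$ with $\sigma/(32m)\ge\eps$. Then $m\ge cN(d,\eps)$. The inspection argument of Lemma~\ref{lem:hard} applies unchanged, with the output counted as a request. So an algorithm with fewer than $m/8$ queries succeeds with probability at most $e^{-m/32}+e^{-m/3}<1/2$.
\end{proof}

\begin{remark}
For $J\le cd$ queries, the optimal error is thus $\widetilde\Theta(\min\{1/J,d/J^3\})$. Dragomir et al.\ \cite{dtab} proved that $1/J$ cannot be improved when the reference function is chosen adversarially. To our knowledge, a lower bound of order $1/J$ for the entropy itself, in dimension $d=\Omega(J^2)$, is due to Aguirre and Ostrovskii \cite{ao}. We do not claim that case as new, and our proof does not rely on it. Corollary~\ref{cor:opt} shows that a dimension of about $J^2$ is necessary for that bound, and it gives the rate below this threshold.
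\end{remark}

\section{Conclusion}

We have determined, up to logarithmic factors, how many evaluations of a bounded mixable loss a given regret requires. The answer is the same for every quasi-sum. No learner can circumvent the cost of substitution, and an optimal way to pay less is to substitute less often and less accurately.

These results concern finitely many outcomes and black-box access. A particular loss may have a much cheaper substitution function, as the Brier loss does. We have also counted evaluations only. The Bregman gradient steps are simple multiplicative updates, but the centers in Lemma~\ref{lem:stage} are Gaussian averages of solutions to convex programs. It remains open whether the middle regime can be attained with nearly linear arithmetic per evaluation, and what the exact logarithmic factors are.

\end{document}
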